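\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\fm}{\mathfrak{m}}
\DeclareMathOperator{\Alt}{Alt}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\mult}{mult}
\DeclareMathOperator{\capa}{Cap}

\title{Almost Exponential Embedding Dimensions for $G$-Invariant Functions,
and the Multiplicity of Permutation Invariants}
\author{Claude}
\date{Autonomous unpublished manuscript}

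\begin{document}
\maketitle

\begin{abstract}
Let $G$ be any group of permutations of $N$ variables. We prove that the ring of
$G$-invariant polynomials has multiplicity at most $(\log N)^{CN}$, where $C$ is an
absolute constant, and that this is sharp up to the value of $C$. The classical bound is
$N!/|G|$. It follows that the invariant ring, and each of its modules of
semi-invariants, has $(\log N)^{O(N)}$ generators, and that the $G$-harmonic polynomials
have dimension at most $(\log N)^{CN}|G|$. For a group permuting $n$ points of $\R^d$,
uniform $\calC^k$ approximation of invariant functions therefore needs embedding dimension
at most $2^{O(nd\log\log nd)}$, for every $G$ and $k$, while some groups need $2^{nd/4}$.
The proof bounds the multiplicity by the Monge--Amp\`ere capacity of the set where all
bounded invariants are small. It then uses the structure of permutation groups to show
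that the points of this set have short descriptions.
\end{abstract}

\section{Introduction}

Many learning problems come with a group of permutations that leaves the answer
unchanged. For point clouds it is the full symmetric group. For graphs it is the group
induced on the edges by relabeling the vertices. Periodic signals, matrices and
hierarchical data lead to cyclic groups, direct products and wreath products. A common way
to build the symmetry into a model is to compute a fixed list of invariant features and
pass it to an unconstrained network, as in Deep Sets \citep{zaheer}. The length of the
list is called the embedding dimension.

If only the values of a function of $N$ variables are to be approximated, $2N+1$ features
suffice for every finite group \citep{dym}; see \citet{syed} for recent lower bounds.
Derivatives change the problem, because smooth features must then generate the invariant
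ring at the origin. \citet{gts} proved that invariant polynomials are $\calC^k$-dense for
every permutation group. They turned this into explicit counts for the symmetric group,
whose invariants are known. For most groups, including the group of graphs, minimal
generating sets are unknown, and the general bounds on their size are factorial in $N$.

This paper proves an almost exponential bound for all permutation groups at once. We do
not construct generators. We bound a single number, the multiplicity of the invariant
ring, which controls all of the counts in question.

\subsection{Background}

Write $[n]=\{1,\dots,n\}$. A group $G\le\calS_n$ acts on $(\R^d)^n$ by permuting the $n$
points, so it is a permutation group of the $N=nd$ scalar variables. Conversely, every
$G\le \calS_N$ is of this form with $d=1$. Let $\Omega\subset\R^d$ be compact with
nonempty interior.

\begin{definition}[Embedding dimension]
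A smooth $G$-invariant map $\eta:(\R^d)^n\to\R^M$ is a \emph{universal inner function} if,
for every $k$, the functions $\rho\circ\eta$ with $\rho$ smooth are dense in the
$G$-invariant elements of $\calC^k(\Omega^n)$. The least such $M$ is the \emph{embedding
dimension} $M(G,d)$.
\end{definition}

\begin{definition}[Harmonic polynomials, multiplicity]
Let $G\le\calS_N$, let $R$ be the ring of invariants in $S=\C[x_1,\dots,x_N]$, and let
$\fm\subset R$ be the ideal of invariants that vanish at $0$. The space $H_G$ of
\emph{$G$-harmonic polynomials} consists of the polynomials killed by $P(\partial)$ for
all $P\in\fm$. It is dual to $S/\fm S$. The \emph{multiplicity} of $R$ is
\[
\mu(G)=\lim_{t\to\infty}\frac{N!}{t^N}\dim R/\fm^t .
\]
\end{definition}

Equivalently, $\mu(G)$ is the least number of sheets with which $N$ invariants can map the
orbit space $\C^N/G$ onto $\C^N$ near the origin. Our starting point is the following
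result.

\begin{theorem}[\citealp{gts}]\label{thm:gts}
For $G\le\calS_n$, every $G$-invariant element of $\calC^k(\Omega^n)$ is a $\calC^k$ limit
of $G$-invariant polynomials. Every antisymmetric element is a $\calC^k$ limit of
antisymmetric polynomials. These are generated over the symmetric polynomials by at most
$\binom{\binom n2+dn}{dn}$ elements.
\end{theorem}

For a general $G\le\calS_N$, the ring $R$ is free of rank $N!/|G|$ over the symmetric
polynomials \citep[see][]{garsia}. Hence $\mu(G)\le N!/|G|$, and $R$ has at most
$N+N!/|G|$ generators. \citet[Sections 3 and 4]{thiery} examines this bound for graphs and
finds it loose in computations. The degree bound $\binom N2$ of \citet{goebel}, extended
to vector invariants by \citet{reimers}, also gives a count of order $2^{O(N\log N)}$. We
know of no bound of smaller order that holds for all $G$.

Much more is known for special groups. One always has $\dim H_G\ge|G|$, with equality for
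reflection groups \citep{chevalley}. For $\calS_n$ and $d=2$ one has
$\dim H_G=(n+1)^{n-1}$ \citep{haiman}. Multiplicities of abelian quotients that are
complete intersections are bounded by \citet{shibata}. No bound in terms of $N$ holds for
arbitrary linear groups: the scalar group of order $m$ has multiplicity $m^{N-1}$.

\subsection{Our contributions}

\begin{enumerate}[label=(\Roman*)]
\item We determine the largest multiplicity of a ring of permutation invariants, up to a
constant in the exponent (Theorem~\ref{thm:main}):
\[
\max_{G\le\calS_N}\mu(G)=(\log N)^{\Theta(N)} .
\]
\item For every $G\le \calS_N$, the invariant ring and its modules of semi-invariants have
$(\log N)^{O(N)}$ generators, and Chevalley's equality $\dim H_G=|G|$ holds up to a factor
$(\log N)^{O(N)}$ (Theorem~\ref{thm:gens}). Consequently
$M(G,d)\le 2^{O(nd\log\log nd)}$ for all $G\le\calS_n$ (Corollary~\ref{cor:embed}).
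\end{enumerate}

The bounds in (II) are optimal up to the factor $\log\log N$ in the exponent
(Remark~\ref{rem:lower}). We do not know whether that factor can be removed from (II). By
(I), it cannot be removed from the multiplicity. Our constants are large, and we have not
tried to optimize them.

The proof has three steps. First, the multiplicity is bounded by the number of hyperbolic
polydiscs needed to cover the set $Z$ on which all bounded invariants are small. Second,
in a point of $Z$ every small pattern of coordinates recurs at many of its $G$-translates.
Third, a point with so much repetition can be described with
$\log_2|G|+O(N\log\log N)$ bits.

The first step uses the capacity of \citet{bt} and a mass formula of \citet{dem07}. The
second uses interpolation in the manner of the power sum method of \citet{turan}. The
third uses a theorem of \citet{maroti}, and through it the classification of finite simple
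groups. Our treatment of large alternating factors follows ideas of \citet{babai}. A
combinatorial analogue of our result is the theorem of \citet{dhm} that $48|G|^{1/N}$
colors suffice to break all symmetries of a transitive group.

\subsection{Structure of the paper}

Section~\ref{sec:mult} proves (I). Notation is fixed in Section~\ref{sec:notation}, and
the analysis is done in Section~\ref{sec:cap}. Section~\ref{sec:basic} treats three basic
actions, and Section~\ref{sec:general} reduces every permutation group to them.
Section~\ref{sec:rep} deduces (II) and ends with a summary in Table~\ref{tab}.
Appendix~\ref{app} states the standard results that we use.

\section{The multiplicity of the ring of $G$-invariant polynomials}\label{sec:mult}

The main theorem of the paper is the following.

\begin{theorem}[Multiplicity of permutation invariants]\label{thm:main}
There is an absolute constant $C$ such that, for all $N\ge3$ and all $G\le\calS_N$,
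\[
\mu(G)\le(\log N)^{CN}.
\]
For every large $N$, some $G\le\calS_N$ has $\mu(G)\ge(\tfrac18\log N)^N$.
\end{theorem}

\subsection{Notation}\label{sec:notation}

Let a finite group $G$ act, not necessarily faithfully, on a finite set $X$, and put
$\nu=|X|$. Let $I(G,X)$ be the ideal of holomorphic germs at $0\in\C^X$ generated by the
invariant polynomials that vanish at $0$. We write
\[
\delta(G,X)=\mult I(G,X)
\]
for its Samuel multiplicity. By Appendix~\ref{app:alg}, $\delta(G,X)$ is the least local
degree of a germ $F:(\C^X,0)\to(\C^\nu,0)$ with invariant polynomial components and an
isolated zero. The minimum is attained when the components are generic linear combinations
of homogeneous generators of the invariant ring. We call such an $F$ \emph{optimal}. For
$G\le\calS_N$, the ring $S$ has rank $|G|$ over $R$, so
\begin{equation}\label{eq:deltamu}
\delta(G,[N])=|G|\,\mu(G).
\end{equation}

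\begin{lemma}\label{lem:basic}
\begin{enumerate}[label=(\alph*)]
\item $\delta(G,X)$ depends only on the permutation group induced on $X$, does not
decrease when that group is enlarged, and is at most $\nu!$.
\item $\delta(G,X)\le\delta(G,X\sqcup X')\le\delta(G,X)\,\delta(G,X')$.
\item For $K\le\calS_m$, we have
$\delta(K\wr\calS_t,[t]\times[m])\le\delta(K,[m])^t\,\delta(\calS_t,[t]\times[m])$. In the
last factor $\calS_t$ acts on the first coordinate only.
\item Let $O\subset X$ be an orbit with an invariant partition $\Sigma$ into blocks of
size $b$. If $X'$ is obtained from $X$ by replacing $O$ with $b$ copies of $\Sigma$, then
$\delta(G,X)\le b^{|O|}\delta(G,X')$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A larger group has a smaller ideal, and the elementary symmetric polynomials give a
germ of degree $\nu!$.

(b) For the upper bound take the product of two optimal germs. For the lower bound let $F$
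be optimal for $X$. The ideal $I(G,X\sqcup X')$ lies in $J=I(G,X)+(x_j:j\in X')$. The
components of $F$ and the $x_j$ with $j\in X'$ generate a reduction of $J$, so
$\mult J=\delta(G,X)$.

(c) Apply an optimal germ for $K$ to each of the $t$ rows, and then apply an optimal germ
for $\calS_t$. Local degrees multiply under composition.

(d) Replace the variables of each block by their elementary symmetric polynomials. This is
an equivariant map $\C^X\to\C^{X'}$ of local degree $(b!)^{|O|/b}$. Compose it with an
optimal germ for $X'$.
\end{proof}

From now on $\ell$ is a sufficiently large integer, \emph{every set $X$ has at most
$2^\ell$ points}, and
\[
\lambda=\ell^5,\qquad s=\ell^{17},\qquad \kappa=3s^3 .
\]
All constants in $O(\cdot)$ are absolute.

Let $\D$ be the open unit disc, with the pseudohyperbolic distance $|a-b|/|1-\bar ab|$. A
\emph{cell} in $\D^X$ is a product of open discs of radius $1/e$ for this distance. Let
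$\mathcal B$ be the set of $G$-invariant functions $P$, holomorphic near
$\overline{\D}{}^X$, such that $P(0)=0$ and $|P|\le1$ on $\overline{\D}{}^X$. Put
\[
Z=\{z\in\overline{\D}{}^X:\ |P(z)|\le e^{-\kappa}\text{ for all }P\in\mathcal B\}.
\]

\subsection{Bounding the multiplicity via capacity}\label{sec:cap}

\begin{lemma}\label{lem:cap}
If $Z$ is covered by $L$ cells, then $\delta(G,X)\le L\kappa^\nu$.
\end{lemma}

\begin{proof}
Let $W$ be the union of the cells. By compactness there are $P_1,\dots,P_m\in\mathcal B$
such that $u=\log\max_i|P_i|$ exceeds $-\kappa$ on $\overline{\D}{}^X\setminus W$. We may
include among them scalar multiples of homogeneous generators of the invariant ring. Then
$0$ is the only pole of $u$. The homogeneous parts of each $P_i$ are invariant, so the
$P_i$ generate exactly $I(G,X)$ at $0$. By Appendix~\ref{app:pot}, the measure
$(dd^cu)^\nu$ has mass $\delta(G,X)$ at $0$.

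The function $u'=\max(u,-\kappa)$ equals $u$ outside a compact subset of $W$, and
$u'/\kappa$ takes values in $[-1,0]$. Therefore
\[
\delta(G,X)\le\int_W(dd^cu)^\nu=\int_W(dd^cu')^\nu\le\kappa^\nu\capa(W).
\]
Capacity is subadditive, and each cell has capacity at most $1$.
\end{proof}

We next show that the points of $Z$ are repetitive. For $a,b\in\overline\D$ write
\[
a\prec b\quad\text{if}\quad|a-b|\le9s(1-|a|).
\]
This relation is reflexive but not symmetric. Given $z\in Z$, call $j\in X$
\emph{central} if $z_j\prec0$. For $U\subset X$ define the set of \emph{matches}
\[
\calM(U)=\{g\in G:\ z_j\prec z_{gj}\text{ for all }j\in U\}.
\]

\begin{lemma}[Recurrence]\label{lem:rec}
Let $z\in Z$.
\begin{enumerate}[label=(\alph*)]
\item We have $|z_j|\le1-2^{-\ell}$ for all $j\in X$.
\item If $U$ is a nonempty set of at most $s$ noncentral points, then some $j\in U$ has
more than $s$ distinct images $gj$ with $g\in\calM(U)$.
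\end{enumerate}
\end{lemma}

\begin{proof}
(a) Every power sum of the $z_j$ has modulus at most $\epsilon=2^\ell e^{-\kappa}$. By
Newton's identities and induction, so does every elementary symmetric polynomial of
positive degree. Since $z_j$ is a root of $\prod_i(x-z_i)$, we get
$|z_j|^{2^\ell}\le|z_j|^\nu\le\nu\epsilon\le e^{-2}$. This implies (a).

(b) Suppose that each $j\in U$ has at most $s$ such images. We construct an invariant that
is too large at $z$.

For $j\in U$ put $\zeta_j=z_j/|z_j|$ and $\tau_j=s(1-|z_j|)>0$, and define
\[
u_j(x)=\frac{\tau_j}{\tau_j+1-\bar\zeta_jx}.
\]
On $\overline\D$ the denominator has modulus at least $\max(\tau_j,|x-\zeta_j|)$. Hence
\begin{equation}\label{eq:peak}
|u_j|\le1,\qquad u_j(z_j)=v_0:=\frac s{s+1},\qquad
|u_j(x)|\le\frac18\ \text{ unless }z_j\prec x .
\end{equation}

High powers of the $u_j$ will suppress the non-matches. We also need a correction that
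prevents the matches from cancelling each other. Put $\beta=s^3$. The set
$Y_j=\{u_j(z_{gj}):g\in\calM(U)\}$ contains $v_0$ and has at most $s$ points. So some
circle $\gamma$ with center $v_0$ and radius in $[\frac1{2\beta},\frac1\beta]$ has distance
at least $1/(4\beta s)$ from $Y_j$. With $\omega(v)=\prod_{y\in Y_j}(v-y)$, define the
polynomial
\[
\chi_j(v)=\frac1{2\pi i}\int_\gamma\Big(\frac{v_0}t\Big)^\beta\,
\frac{\omega(t)-\omega(v)}{(t-v)\,\omega(t)}\,dt .
\]
For $y\in Y_j$, Cauchy's formula shows that $y^\beta\chi_j(y)$ equals $v_0^\beta$ if $y$
is inside $\gamma$, and $0$ otherwise. For $t\in\gamma\subset\overline\D$ and $|v|\le1$ we
have $|v_0/t|^\beta\le16$ and $|\omega(t)|\ge(4\beta s)^{-s}$, while the difference
quotient of $\omega$ has modulus at most $s2^{s-1}$. Thus $|\chi_j|\le Q:=(8s^4)^s$ on
$\overline\D$.

Now put
\[
\Phi\big((x_j)_{j\in U}\big)=\prod_{j\in U}u_j(x_j)^\beta\chi_j(u_j(x_j)),\qquad
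P(x)=\frac1{2Q^s}\Big(\frac1{|G|}\sum_{g\in G}\Phi\big((x_{gj})_{j\in U}\big)-\Phi(0)\Big).
\]
Then $P\in\mathcal B$. Consider the terms of the sum at $x=z$. A match contributes either
$0$ or $v_0^{\beta|U|}\ge e^{-\beta}$. The second value occurs for every $g$ that fixes
$U$ pointwise, and these form a proportion at least $2^{-\ell s}$ of $G$. By
\eqref{eq:peak}, a non-match contributes at most $8^{-\beta}Q^s$ in modulus. The same bound
holds for $\Phi(0)$, because the points of $U$ are noncentral. For large $\ell$ we have
$4\cdot2^{\ell s}Q^s\le e^\beta$, and so
\[
|P(z)|\ge\frac{2^{-\ell s}e^{-\beta}}{2Q^s}-8^{-\beta}
\ge2e^{-2\beta}-8^{-\beta}>e^{-\kappa}.
\]
This contradicts $z\in Z$.
\end{proof}

If $z_j\prec z_i$, then the approximate position of $z_i$ leaves few possibilities for
that of $z_j$. To use this we must be able to name $i$ cheaply. A \emph{table} $\Theta$
assigns to each $j\in X$ a set $\Theta(j)\subset X$ of at most $s$ points. Given $z\in Z$,
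draw an arrow $j\to i$ whenever $i\in\Theta(j)$ and $z_j\prec z_i$.

A \emph{sink} of a directed graph is a strongly connected component that no arrow leaves.
Sinks are disjoint, and every vertex can reach one. A \emph{trap} of $(z,\Theta)$ is a sink
that contains no central point.

\begin{lemma}\label{lem:table}
Suppose there is a collection of $L$ tables such that every $z\in Z$ has at most
$2\nu/\ell$ traps for one of them. Then $\delta(G,X)\le L\,\ell^{O(\nu)}$.
\end{lemma}

\begin{proof}
Let $\mathcal N$ be a maximal subset of $\{|w|\le1-2^{-\ell}\}$ with pairwise
pseudohyperbolic distances at least $1/e$. By Lemma~\ref{lem:rec}(a), each $z_j$ lies at
distance less than $1/e$ from some $w_j\in\mathcal N$. So $z$ lies in the cell centered at
$w=(w_j)$, and it suffices to count the vectors $w$ that occur.

The inequality $|1-\bar ab|\le2(1-|a|)+|a-b|$ gives
$|z_j-w_j|\le2\min(1-|z_j|,1-|w_j|)$. Hence $z_j\prec z_i$ implies
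\begin{equation}\label{eq:round}
|w_j-w_i|\le100s(1-|w_j|).
\end{equation}
If $j$ is central, the same holds with $0$ in place of $w_i$. In the annulus
$2^{-a-1}<1-|w|\le2^{-a}$, where $0\le a\le\ell$, the points of $\mathcal N$ are at
Euclidean distance at least $2^{-a-1}/e$ from each other. This annulus therefore contains
$O(2^a)$ points of $\mathcal N$, of which $O(s)$ lie within $100s2^{-a}$ of any given
point. So $|\mathcal N|=O(2^\ell)$, and for a given $w_i$ the condition \eqref{eq:round}
leaves $O(s\ell)$ choices of $w_j$.

To describe $w$, first name the table, and choose one root in each trap. For each $j$,
record that $j$ is a root, or that $j$ is central, or else the next vertex on a shortest
path from $j$ to the set of roots and central points. There are at most $(s+2)^\nu$ such
records. Then name the $w_j$ in order of increasing distance from that set. The number of
cells needed is at most
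\[
L\,(s+2)^\nu\,O(2^\ell)^{2\nu/\ell}\,O(s\ell)^\nu=L\,\ell^{O(\nu)}.
\]
Lemma~\ref{lem:cap} completes the proof.
\end{proof}

\subsection{Three basic actions}\label{sec:basic}

We apply Lemma~\ref{lem:table} to point clouds, to hypergraphs, and to groups of small
order. For hypergraphs we need one definition. A \emph{grid} is a family of sets
\[
\{W\cup\{a,b\}:\ a\in A,\ b\in B\},
\]
where $W,A,B$ are pairwise disjoint and $|A|=|B|=\lambda$.

\begin{proposition}\label{prop:three}
\begin{enumerate}[label=(\alph*)]
\item If $\calS_n$ acts on the first factor of $X=[n]\times[d]$, then
$\delta(\calS_n,X)\le n!\,\ell^{O(\nu)}$.
\item Let $G$ act on a set $V$, and transitively on a family $X$ of $q$-subsets of $V$,
where $2\le q\le\ell$. If $X$ contains a grid, then $\delta(G,X)\le\ell^{O(\nu)}$.
\item If $|G|\le2^{\ell^7}$, then $\delta(G,X)\le\ell^{O(\nu)}$.
\end{enumerate}
\end{proposition}

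\begin{proof}[Proof of (a)]
If $n\le s$, then $\delta\le(n!)^d\le s^\nu$ by Lemma~\ref{lem:basic}. So let $n>s$, and
suppose first that $d\le\ell$.

Fix $z\in Z$. Draw an arrow from row $i$ to row $i'$ if $z_{(i,c)}\prec z_{(i',c)}$ for
every noncentral point $(i,c)$ of row $i$. Each row has more than $s$ outgoing arrows. This
is trivial if the row has no noncentral point, and follows from Lemma~\ref{lem:rec}(b)
otherwise. So this graph on the rows has at most $n/s$ sinks. Mark one row in each sink.
Let $\phi(i)$ be the next row on a shortest path from $i$ to a marked row, with $\phi(i)=i$
if $i$ is marked.

For the table $\Theta(i,c)=\{(\phi(i),c)\}$, every trap meets a marked row, so there are at
most $\nu/s$ traps. There are $n^n\le e^nn!$ tables of this form, and
Lemma~\ref{lem:table} gives the bound.

For general $d$, split the columns into $\lceil d/\ell\rceil$ groups of at most $\ell$, and
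use Lemma~\ref{lem:basic}(b). The additional factor is at most $(n!)^{d/\ell}\le2^\nu$.
\end{proof}

\begin{proof}[Proof of (b)]
A given member of $X$ is missed by $t=\lceil\ell\nu/\lambda^2\rceil$ independent random
translates of the grid with probability at most $e^{-\ell}<1/\nu$. So we can fix, once and
for all, $t\le 2\ell\nu/\lambda^2$ grids that cover $X$. Call $W$ and the vertices in
$A\cup B$ the \emph{labels} of a grid. Each member $W\cup\{a,b\}$ of the grid has three
labels, namely $W$, $a$ and $b$.

Fix $z\in Z$ and one of the grids. We build, for each label $v$, a list of distinct images
$gv$. The lists start empty, and a label is \emph{full} once its list has $\ell^3$ entries.
Let $U$ be the current set of noncentral members of the grid with no full label. Note that
$|U|\le\lambda^2\le s$. If $U$ is nonempty, then by Lemma~\ref{lem:rec}(b) some $j\in U$
has more than $s\ge\ell^9$ images under $\calM(U)$. Hence some $g\in\calM(U)$ sends a label
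of $j$ outside its list. For every label $v$ that is not full, add $gv$ to its list if it
is absent. Repeat until $U$ is empty.

For $j\in X$, use the first grid that contains $j$. Let $\Theta(j)$ consist of the members
of $X$ of the form $W'\cup\{a',b'\}$, with $W',a',b'$ taken from the lists of the three
labels of $j$. This is a table.

Let $j$ be noncentral, and let $v$ be a label of $j$ that became full first. Whenever an
entry $gv$ was added to its list, $j$ was in $U$. Therefore $z_j\prec z_{gj}$ and
$gj\in\Theta(j)$. The set $gj$ determines $gv$ up to $q^2\le\ell^2$ choices, so $j$ has at
least $\ell$ outgoing arrows. Thus there are at most $\nu/\ell$ traps.

A label has at most $q^2\nu<2^{2\ell}$ images under $G$, so it has at most $2^{2\ell^4}$
possible lists. The number $L$ of tables that arise satisfies
$\log_2L\le t(2\lambda+1)\cdot2\ell^4\le12\nu$. Apply Lemma~\ref{lem:table}.
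\end{proof}

\begin{proof}[Proof of (c)]
Put $h=\ell^7$. We may assume $\nu>s$, since otherwise $\delta\le\nu!\le s^\nu$. For
$\Gamma\subset G$ let $\Theta_\Gamma(j)=\{gj:g\in\Gamma\}$. We use the tables
$\Theta_\Gamma$ with $|\Gamma|\le8h\ell^2$. Their number is at most
$2^{9h^2\ell^2}\le2^\nu$.

Fix $z\in Z$ and $\Gamma$. Call a trap \emph{small} if it has fewer than $\ell$ points. Say
that $g\in G$ \emph{opens} a trap $E$ if some $j\in E$ has $z_j\prec z_{gj}$ and
$gj\notin E$. We claim that if there are $p>0$ small traps, then some $g$ opens at least
$p/(8h)$ of them.

Suppose not, and draw $h^2$ small traps uniformly and independently. A fixed $g$ opens at
least $h$ terms of this sequence with probability at most
$\binom{h^2}h(8h)^{-h}\le(e/8)^h<2^{-h}$. So there is a sequence of $h^2$ small traps in
which every $g$ opens fewer than $h$ terms.

We delete terms of this sequence in steps. Let $U$ be the union of the remaining terms, so
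that $|U|\le h^2\ell\le s$. If $U$ is nonempty, Lemma~\ref{lem:rec}(b) gives
$g\in\calM(U)$ with $gE\ne E$ for some remaining term $E$. Delete all remaining terms with
$gE\ne E$. They are opened by $g$, so there are fewer than $h$ of them. We can therefore
perform at least $h+1$ steps. But each step strictly enlarges the subgroup that stabilizes
every remaining term. This contradicts $|G|\le2^h$ and proves the claim.

Let $\Psi=\sum(\ell-|E|)$, summed over the small traps. Adding $g$ to $\Gamma$ only adds
arrows, so every new trap contains an old one. The following cases show that $\Psi$ drops
by at least the number of small traps that $g$ opens.
\begin{itemize}
\item An old small trap that lies in no new small trap lowers $\Psi$ by at least $1$.
\item A new small trap that contains $r\ge2$ old traps lowers $\Psi$ by at least
$(r-1)\ell\ge r$.
\item A new small trap that contains exactly one old trap does not raise $\Psi$. It lowers
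$\Psi$ if the old trap was opened, because it is then strictly larger.
\end{itemize}
Start with $\Gamma=\emptyset$, so that $\Psi\le\ell\nu$. As long as there are at least
$\nu/\ell$ small traps, one more element lowers $\Psi$ by at least $\nu/(8h\ell)$. After at
most $8h\ell^2$ additions, fewer than $\nu/\ell$ small traps remain. There are at most
$\nu/\ell$ other traps, so Lemma~\ref{lem:table} applies.
\end{proof}

By Lemma~\ref{lem:basic}(c) and Proposition~\ref{prop:three}(a), every $K\le\calS_m$
satisfies
\begin{equation}\label{eq:wreath}
\delta(K\wr\calS_t,[t]\times[m])\le t!\;\delta(K,[m])^t\,\ell^{O(mt)} .
\end{equation}
If $m\ge\ell$, the factor $t!\le2^{\ell t}\le 2^{mt}$ can be omitted from
\eqref{eq:wreath}.

\begin{corollary}\label{cor:prim}
If $K\le\calS_r$ is primitive, $r\le2^\ell$, and $K$ does not contain $\Alt(r)$, then
$\delta(K,[r])\le\ell^{O(r)}$.
\end{corollary}

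\begin{proof}
Apply Theorem~\ref{thm:maroti}. In its cases (ii) and (iii), use
Proposition~\ref{prop:three}(c). In case (i) we may take $q\le m/2$. Then
$r=\binom mq^t\ge\max(2^{qt},m^t)$, and $qt\ge2$ because $K$ does not contain $\Alt(r)$.

If $m<3\lambda$, then $\log_2|K|\le mt\log_2m+t\log_2t\le3\ell^6+\ell^2$, so
Proposition~\ref{prop:three}(c) applies again.

If $m\ge3\lambda$, regard the points as $qt$-subsets of $[m]\times[t]$, where
$qt\le\ell$. Remove two vertices from one such subset to get $W$. Each copy of $[m]$ has at
least $2\lambda$ vertices outside $W$. So we can choose disjoint sets $A$ and $B$ of
$\lambda$ replacements for the two vertices. This gives a grid, and
Proposition~\ref{prop:three}(b) applies.
\end{proof}

\subsection{Arbitrary permutation groups}\label{sec:general}

It remains to treat large blocks on which the group induces at least the alternating group.
Many such blocks may come from one composition factor of $G$, and we can afford its order
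only once. The next lemma collects them.

\begin{lemma}\label{lem:rect}
Let $G\le\calS_N$ with $2N\le2^\ell$. Let $X$ be a $G$-set with $|X|\le N$ and with an
invariant partition into blocks of size greater than $\lambda$. Suppose that the stabilizer
of each block $\Delta$ induces at least $\Alt(\Delta)$ on it. Then $X$ embeds in a $G$-set
\[
\widetilde X=\bigsqcup_iV_i\times D_i,\qquad\text{with}\quad
|\widetilde X|\le2|X|,\quad|V_i|>\lambda,\quad\prod_i\frac{|V_i|!}2\le|G|,
\]
in which each $g\in G$ maps each $V_i\times D_i$ onto some $V_{i'}\times D_{i'}$ by a
product of two bijections.
\end{lemma}

\begin{proof}
We first show that a composition factor $T$ of $G$ with a section $\Alt(r)$, $r>\lambda$,
is alternating. Choose a minimal subgroup of $G$ that maps onto $T$, and a point of $[N]$
that it moves. The stabilizer of that point maps to a proper subgroup of $T$ of index at
most $N$. So $T$ is a primitive group of degree at most $N$. Since $|T|\ge\lambda!/2$, only
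case (i) of Theorem~\ref{thm:maroti} is possible, and only with $m\ge5$. Simplicity gives
$T\cong\Alt(m)$, where $m\ge r$.

Fix a chief series $1=G_0<G_1<\dots<G_c=G$. For each simple direct factor $T\cong\Alt(m)$
of a chief factor, with $m>\lambda$, let $V_T$ be the set of its subgroups of index $m$.
These are the $m$ point stabilizers, so $T$ acts on $V_T$ as $\Alt(V_T)$. The group $G$
acts on $\bigsqcup_TV_T$ by conjugation, and $\prod_T|T|\le|G|$.

Let $\Delta$ be a block and $H$ its stabilizer, so that $[G:H]\le N$. Let $a$ be least such
that $H\cap G_a$ acts nontrivially on $\Delta$. The group
\[
Y=(H\cap G_a)/(H\cap G_{a-1})\le G_a/G_{a-1}
\]
acts on $\Delta$, compatibly with conjugation by $H$. Its image is a nontrivial normal
subgroup of the image of $H$, so it contains $\Alt(\Delta)$. By the first paragraph,
$G_a/G_{a-1}$ is a product of groups $T=\Alt(V_T)$. Also $Y$ has index at most $N$ in this
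product, so $[T:Y\cap T]\le N$ for each factor. Theorem~\ref{thm:dm} gives a set
$E_T\subset V_T$ with $|E_T|<\ell$ such that $Y\cap T$ stabilizes $E_T$ and contains
$A_T=\Alt(V_T\setminus E_T)$.

The set $V_T\setminus E_T$ is the largest orbit of $Y\cap T$ on $V_T$. Hence $H$ permutes
these sets and the groups $A_T$. In particular, each $A_T$ is normal in $Y$, and
$Y/\prod_TA_T$ embeds in $\prod_T\Sym(E_T)$. The last group has no section
$\Alt(\Delta)$, so some $A_T$ acts nontrivially on $\Delta$. Being simple and normal in
$Y$, this $A_T$ maps isomorphically onto $\Alt(\Delta)$. There is only one such $T$,
because different groups $A_T$ commute.

Send each $j\in\Delta$ to the unique point $\pi(j)\in V_T\setminus E_T$ that has the same
stabilizer in $A_T$. This is an $H$-equivariant injection, and
$|V_T|<|\Delta|+\ell\le2|\Delta|$. Carry this out for one block in each $G$-orbit of
blocks, and extend $\pi$ to $X$ by equivariance. Let $D_T$ be the set of blocks sent into
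$V_T$, and let $\Delta_j$ be the block containing $j$. Then $j\mapsto(\pi(j),\Delta_j)$
embeds $X$ in the union of the nonempty sets $V_T\times D_T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bound.} Since $\mu(G)\le N!$, we may assume that $N$ is large. Put
$\ell=\lceil\log_2N\rceil+1$. Call an orbit $O$ \emph{negligible} if
$\delta(G,O)\le\ell^{O(|O|)}$.

An orbit with $|O|\le\lambda^2$ is negligible by Lemma~\ref{lem:basic}(a). For any other
orbit, choose an unrefinable chain of block systems from the singletons to $\{O\}$. Let
$b\le\lambda<b'$ be consecutive block sizes in this chain.

If $b'\le\lambda^2$, then $G$ acts on $O$ through a subgroup of $\calS_{b'}\wr\calS_t$ with
$b'\ge\ell$. So $O$ is negligible by \eqref{eq:wreath}.

If $b'>\lambda^2$, replace $O$ by $b$ copies of the system of blocks of size $b$. By
Lemma~\ref{lem:basic}(d), doing so for all these orbits costs a factor of at most
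$\lambda^N$. Each new orbit has blocks of size $r=b'/b>\lambda$, and the stabilizer of a
block induces a primitive group $K$ on it. If $K$ does not contain $\Alt(r)$, then the new
orbit is negligible by Corollary~\ref{cor:prim} and \eqref{eq:wreath}.

Let $X$ be the union of the new orbits for which $K$ contains $\Alt(r)$. It satisfies the
hypotheses of Lemma~\ref{lem:rect}. By both inequalities of Lemma~\ref{lem:basic}(b),
\begin{equation}\label{eq:reduce}
\delta(G,[N])\le\ell^{O(N)}\,\delta(G,X)\le\ell^{O(N)}\,\delta(G,\widetilde X).
\end{equation}

For $m>\lambda$ and $mt\le2^\ell$ we have
\begin{equation}\label{eq:rect}
\delta(\calS_m\times\calS_t,[m]\times[t])\le m!\,\ell^{O(mt)}.
\end{equation}
Indeed, if $t\ge\lambda$, apply Proposition~\ref{prop:three}(b) to the edges of the
complete bipartite graph. If $t<\lambda$, use
$\calS_m\times\calS_t\le\calS_t\wr\calS_m$ and \eqref{eq:wreath}.

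Now consider a $G$-orbit of $u$ rectangles $V_i\times D_i$, each of size $m\times t$. The
group induced on their union lies in $(\calS_m\times\calS_t)\wr\calS_u$, and $mt\ge\ell$.
By \eqref{eq:wreath} and \eqref{eq:rect}, this union has
$\delta\le(m!)^u\ell^{O(mtu)}$. Multiplying over the orbits of rectangles gives
\[
\delta(G,\widetilde X)\le\ell^{O(N)}\prod_i|V_i|!\le\ell^{O(N)}\,|G| .
\]
With \eqref{eq:reduce} and \eqref{eq:deltamu}, this yields $\mu(G)\le\ell^{O(N)}$.

\emph{Lower bound.} Put $d=\lfloor\frac12\log_2N\rfloor$ and $n=\lfloor N/d\rfloor$. Let
$G=\calS_n$ act on $[n]\times[d]$ and fix the remaining points, of which there are fewer
than $d$. The invariants are generated by the fixed variables and the power sums
$\sum_ix_{i1}^{a_1}\cdots x_{id}^{a_d}$. The number $p$ of these generators with degree at
most $d$ satisfies $p\le\binom{2d}d+d\le N/\sqrt d+d$.

Let $F$ be an optimal germ formed from these generators. After an invertible linear change
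of its components, all but $p$ of them vanish to order greater than $d$. Hence
$\delta(G,[N])\ge d^{N-p}=d^Ne^{-o(N)}$. For large $N$ we also have
$n!\le N^{N/d}\le5^N$. So $\mu(G)\ge(d/5)^Ne^{-o(N)}\ge(\frac18\log N)^N$.
\end{proof}

\section{Representations of $G$-invariant polynomials and functions}\label{sec:rep}

The passage from the multiplicity to numbers of generators is standard. Part (a) of the
next theorem is the inequality of \citet{abhyankar}.

\subsection{Generators and harmonic polynomials}

\begin{theorem}[Numbers of generators]\label{thm:gens}
Let $N\ge3$ and $G\le\calS_N$, and let $C$ be as in Theorem~\ref{thm:main}. The following
hold over $\R$ and over $\C$.
\begin{enumerate}[label=(\alph*)]
\item The algebra of $G$-invariant polynomials is generated by fewer than
$N+(\log N)^{CN}$ homogeneous elements.
\item For every finite-dimensional representation $W$ of $G$, the equivariant polynomial
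maps into $W$ are generated over the invariants by at most $(\log N)^{CN}\dim W$
homogeneous elements.
\item We have $\dim H_G\le(\log N)^{CN}\,|G|$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mathcal E=(S\otimes W)^G$. By the graded Nakayama lemma, the three numbers to be
bounded are $\dim\fm/\fm^2$, $\dim\mathcal E/\fm\mathcal E$ and $\dim S/\fm S$. They do not
change when we extend scalars to $\C$ and localize at $\fm$, which we now do.

Let $F$ be an optimal germ. Its components generate a reduction of $\fm$ and form a regular
sequence on $S$. They also form a regular sequence on $\mathcal E$, which is a direct
summand of $S\otimes W$. By the normal basis theorem, $\mathcal E$ has rank $\dim W$ over
$R$. So Appendix~\ref{app:alg} gives
\[
\dim\mathcal E/\fm\mathcal E\le\dim\mathcal E/(F)\mathcal E=\mu(G)\dim W .
\]
This proves (b), and the regular representation gives (c). The trivial representation gives
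$\dim\fm/\fm^2\le N+\dim\fm/(F)=N+\mu(G)-1$, which proves (a).
\end{proof}

For example, the invariants of weighted graphs on $v$ vertices are generated by
$2^{O(v^2\log\log v)}$ polynomials. The decomposition in
\citet[Proposition~3.1]{thiery} gives $2^{O(v^2\log v)}$. Part (b) also shows that the
antisymmetric polynomials have $2^{O(nd\log\log nd)}$ module generators, whereas for fixed
$d$ the bound in Theorem~\ref{thm:gts} is $2^{\Theta(nd\log n)}$.

\subsection{The embedding dimension}

\begin{corollary}[$\calC^k$ approximation: embedding dimension]\label{cor:embed}
For every $G\le\calS_n$ and every $d$ with $nd\ge3$,
\[
M(G,d)=\dim\fm/\fm^2<nd+(\log nd)^{Cnd}.
\]
This value is attained by a polynomial inner function $\eta$ that depends only on $G$ and
$d$. Every smooth $G$-invariant function on $(\R^d)^n$ equals $\rho\circ\eta$ for some
smooth $\rho$.
\end{corollary}

\begin{proof}
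Let $\eta$ list a minimal set of homogeneous generators of the invariant ring. It is
universal by Theorem~\ref{thm:gts}, and its length is bounded by
Theorem~\ref{thm:gens}(a). The last statement is the theorem of \citet{schwarz}.

Conversely, let $\psi=(\psi_1,\dots,\psi_M)$ be universal. Translating all $n$ points by
the same vector commutes with $G$. So we may assume that $0$ is interior to $\Omega$, and
also that $\psi(0)=0$. Let $k$ be at least the degree of every component of $\eta$, and let
$T_i\in\fm$ be the Taylor polynomial of $\psi_i$ of order $k$ at $0$. The Taylor polynomial
of order $k$ of any $\rho\circ\psi$ lies in $\R+\sum_i\R T_i+\fm^2$. This is a linear
condition on a finite-dimensional space, so it passes to $\calC^k$ limits. Hence the $T_i$
span $\fm/\fm^2$.
\end{proof}

\begin{remark}\label{rem:lower}
Exponential growth is unavoidable in Theorem~\ref{thm:gens}. Let $n=2m\ge4$ and $d=2$, so
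that $N=4m$. Let $G'$ be generated by the transpositions $(2i-1\ \,2i)$, and let $G$ be its
subgroup of even permutations. Use as coordinates the sums $x_{2i-1,c}+x_{2i,c}$ and the
differences $y_{ic}=x_{2i-1,c}-x_{2i,c}$. Both groups then act by sign changes.

The $2^m$ monomials $y_{1c_1}\cdots y_{mc_m}$ are $G$-invariant and have no proper
nonconstant $G$-invariant divisor. So $M(G,2)\ge2^{N/4}$. The same monomials minimally
generate the semi-invariants of $G'$ for the sign character. Finally,
$\dim H_{G'}=3^m=(3/2)^{N/4}|G'|$.
\end{remark}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
\multicolumn{4}{c}{Summary of Results}\\ \hline
Quantity & Classical bound & This paper & Lower bound for some $G$\\ \hline
Multiplicity $\mu(G)$ & $N!/|G|$ & $(\log N)^{CN}$ & $(\frac18\log N)^N$\\
Embedding dimension & $N+N!/|G|$ & $N+(\log N)^{CN}$ & $2^{N/4}$\\
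Generators of semi-invariants & $N!/|G|$ & $(\log N)^{CN}$ & $2^{N/4}$\\
$\dim H_G/|G|$ & $N!/|G|$ & $(\log N)^{CN}$ & $(3/2)^{N/4}$\\ \hline
\end{tabular}
\caption{The upper bounds hold for all $G\le\calS_N$. The lower bounds hold for large $N$
divisible by $4$.}
\label{tab}
\end{table}

\appendix
\section{Necessary background}\label{app}

\subsection{Commutative algebra}\label{app:alg}

See \citet[Sections 14 and 17]{matsumura} for the facts on multiplicities. Let $A$ be a
Noetherian local $\C$-algebra of dimension $\nu$ with residue field $\C$, and let $J$ be a
proper ideal of finite codimension. Its Samuel multiplicity is
$\mult J=\lim_t\nu!\,t^{-\nu}\dim A/J^t$. It does not increase when $J$ is enlarged.

An ideal $J'\subset J$ is a \emph{reduction} of $J$ if $J^{t+1}=J'J^t$ for some $t$. In
that case $\mult J'=\mult J$. Any $\nu$ generic linear combinations of generators of $J$
generate a reduction. If $A$ is a domain, and a system of parameters $F$ is a regular
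sequence on a finitely generated module $\mathcal E$, then
\[
\dim\mathcal E/(F)\mathcal E=\operatorname{rank}(\mathcal E)\cdot\mult(F).
\]

For a holomorphic germ $F:(\C^\nu,0)\to(\C^\nu,0)$ with an isolated zero, $\mult(F)$ equals
the local degree of $F$, which is the number of preimages near $0$ of a generic nearby
point. It is at least the product of the orders of vanishing of the components.

\subsection{Pluripotential theory}\label{app:pot}

We normalize $dd^c$ so that $(dd^c\log\|z\|)^\nu$ is the unit mass at $0\in\C^\nu$. The
positive measure $(dd^cu)^\nu$ is defined for every plurisubharmonic $u$ that is locally
bounded outside a finite set. If two such functions agree outside a compact subset of a
relatively compact open set $W$, their measures give $W$ the same mass, by Stokes' theorem.
The mass at an isolated pole does not change when $u$ changes by a bounded amount
\citep{dem93}.

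If $P_1,\dots,P_m$ have an isolated common zero at $0$, then the mass of
$(dd^c\frac12\log\sum_i|P_i|^2)^\nu$ at $0$ equals $\mult(P_1,\dots,P_m)$
\citep[Lemma~2.1]{dem07}. The same therefore holds for $\log\max_i|P_i|$.

The capacity of a Borel set $W\subset\D^\nu$ \citep{bt} is
\[
\capa(W)=\sup\Big\{\int_W(dd^cu)^\nu:\ u\text{ plurisubharmonic on }\D^\nu,\ -1\le u\le0\Big\}.
\]
It is subadditive and invariant under automorphisms of $\D^\nu$. The capacity of a compact
set is the total Monge--Amp\`ere mass of its relative extremal function. For
$\{\max_j|z_j|\le1/e\}$ this function is $\max(-1,\max_j\log|z_j|)$, whose mass is $1$.
Hence every closed cell has capacity $1$.

\subsection{Permutation groups}

\begin{theorem}[{\citealp[Theorem~1.1]{maroti}}]\label{thm:maroti}
Let $K$ be a primitive permutation group of degree $r\ge2$. Then one of the following holds.
\begin{enumerate}[label=(\roman*)]
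\item $\Alt(m)^t\le K\le\calS_m\wr\calS_t$, where $\calS_m$ acts on the $q$-subsets of
$[m]$ and the wreath product has the product action, of degree $r=\binom mq^t$.
\item $K$ is one of the Mathieu groups $M_{11}$, $M_{12}$, $M_{23}$, $M_{24}$.
\item $|K|<r^{1+\lfloor\log_2r\rfloor}$.
\end{enumerate}
\end{theorem}

\begin{theorem}[{\citealp[Theorem~5.2A]{dm}}]\label{thm:dm}
Let $|V|=m\ge10$ and $1\le q\le m/2$. Let $K\le\Alt(V)$ have index less than $\binom mq$.
Then either $K$ stabilizes a set $E$ with $|E|<q$ and contains $\Alt(V\setminus E)$, or
$m$ is even and the index is $\frac12\binom m{m/2}$.
\end{theorem}

In Lemma~\ref{lem:rect} we take $q=\ell$ and $m>\ell^5$. The index there is less than
$2^\ell\le\binom m\ell$, which also rules out the second alternative.

\end{document}
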